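\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\textbf{Approximation Schemes for Joint Assortment and Price Optimization with Correlated Log-Concave Utilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

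\begin{abstract}
We consider the problem of choosing which of $m$ products to offer, and at which prices, when the customer's utility vector has a log-concave distribution that is accessible through samples. This class contains probit models and mixed logit models with log-concave mixing, with arbitrary correlations, variances and numbers of random coefficients. Price sensitivity is a random customer factor with bounded moments times a bounded product factor. We allow price ceilings and a fixed number of packing constraints on assortment and prices, but no price floors.

For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose revenue is within $\epsilon W$ of the optimum, where $W$ is the largest expected maximum absolute utility of a feasible assortment. The algorithm is a $(1-\epsilon)$-approximation if only the assortment is constrained and the utilities satisfy a balance condition. The condition holds for nonnegative utilities, and for mixed logit with symmetric mixing and nonnegative means. In particular, unit-demand pricing has a polynomial-time approximation scheme for every log-concave distribution of nonnegative valuations. The main step computes a polynomial list of assortments that imitates every feasible assortment, for most customers, at no greater cost. The exponent of the running time is very large, so the result concerns complexity and is not a practical method.
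\end{abstract}

\noindent\textbf{Notation:} Write $[m]=\{1,\dots,m\}$, with $m\ge2$, and $z_+=\max\{z,0\}$. For a random vector $V$ and a nonempty index set $S$, put $f_S=\max_{i\in S}V_i$ and $\|V\|_S=\max_{i\in S}|V_i|$. Vector inequalities are coordinatewise. The letter $C$ denotes constants that depend at most on the parameter $\Lambda$ of Assumption~\ref{as1}.

\section{Introduction}

The subject of this paper is the binary-continuous program
\begin{equation}\label{AP}\tag{\sf A\&P}
\OPT=\sup\Big\{R(S,\bx)\ \Big|\ S\subseteq[m],\ \ 0\le x_i\le u_i,\ \ \sum_{i\in S}(\bA_i+x_i\bB_i)\le\br\Big\},
\end{equation}
where $\bA_i,\bB_i,\br\in\bbR^d_+$ and $u_i\in[0,\infty]$. A customer is a random pair $(V,\beta)\in\bbR^m\times(0,\infty)$. She gets utility $V_i-\beta b_ix_i$ from a product $i\in S$ and utility $0$ from buying nothing. She takes a best option, with ties resolved by a fixed, efficiently computable rule. Her payment is $\pi(S,\bx)$, and $R(S,\bx)=\E\,\pi(S,\bx)$.

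The mixed logit model is the case $V_i=\kappa_i+g_i-g_0$, where $g_0,\dots,g_m$ are independent standard Gumbel variables, independent of $(\kappa,\beta)$. Replacing the law of $(\kappa,\beta)$ by $T$ draws gives the sum of ratios
\begin{equation}\label{SoR}\tag{\sf SoR}
R_T(S,\bx)=\frac1T\sum_{t\in[T]}\frac{\sum_{i\in S}x_i\exp(\kappa_{ti}-\beta_tb_ix_i)}{1+\sum_{i\in S}\exp(\kappa_{ti}-\beta_tb_ix_i)} .
\end{equation}
\citet{source} set out to solve such programs efficiently and to any prescribed precision. Their mixed-integer convex approximation has a controlled error, but it is solved by branch-and-cut and has no polynomial time bound. We show that a polynomial bound is possible at every fixed precision when the population is log-concave.

\medskip
\noindent\textbf{Assortment and pricing under logit mixtures.} With a single ratio, the joint problem under a cardinality constraint is tractable \citep{wang}. At fixed prices, the assortment problem is NP-hard for two ratios \citep{rus}. It has an approximation scheme for fixed $T$ and is hard to approximate for general $T$ \citep{desir}. For pricing, \citet{geer} and \citet{phammai} give schemes that are exponential in $T$ and require all segments to share their price sensitivities. None of these gives a polynomial bound when $T$ has to grow in order to represent a continuous population.

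\medskip
\noindent\textbf{Unit-demand pricing.} For independent valuations, \citet{cai} obtained a polynomial-time approximation scheme (PTAS) under monotone hazard rates, and \citet{bowers} obtained one for discrete and for regular distributions. Totally ordered valuations also admit a PTAS \citep{ordered}. Under general correlation the problem is APX-hard, even with bounded valuations \citep{guru}, so some restriction on the population is needed. Log-concavity has been a standard restriction in the theory of differentiated products since \citet{caplin}. We know of no earlier approximation scheme for this class.

\medskip
\noindent\textbf{Sparsification of suprema.} \citet{dnos} proved that the maximum of a Gaussian vector is close to $\max_{i\in I}(V_i+c_i)$ for a set $I$ of bounded size. \citet{nad} found the optimal size by an interpolation argument. We use a log-concave version as a tool, but it does not solve \eqref{AP}. The shift $c_i$ stands for the value of having many products to choose from. A seller who offers only $I$ must pay for this shift with a discount. To keep the revenue, one has to find a large feasible assortment that produces the same shifts. Nor can one group the products into boundedly many clusters of similar ones, as Sudakov's inequality permits for Gaussians. For example, independent uniform utilities are bounded and pairwise far apart.

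\medskip
\noindent\textbf{Our contributions.} Let $d$ and the bound $\Lambda$ on the price sensitivities be fixed.
\begin{itemize}
\item[(i)] \textbf{A polynomial list that represents all assortments.} From samples of a log-concave $V$, we compute polynomially many assortments with the following property. Every feasible $S$ has a listed $S'$ of no greater cost such that $f_{S'}$ is close to $f_S$ in probability, at the scale $W$ defined in \eqref{W} (Theorem~\ref{thm:list}).
\item[(ii)] \textbf{Approximation schemes.} We solve \eqref{AP} within $\epsilon W$ in polynomial time (Theorem~\ref{thm:add}). The error is relative when only the assortment is constrained and the utilities are balanced (Theorem~\ref{thm:mult}).
\item[(iii)] \textbf{Applications.} We obtain a PTAS for mixed logit with symmetric log-concave mixing and nonnegative means, under packing constraints on the assortment. We also obtain a guarantee for the sampled program \eqref{SoR}, and a PTAS for unit-demand pricing with nonnegative log-concave valuations.
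\end{itemize}

\noindent\textbf{Paper Outline.} The algorithm is developed in Section~\ref{sec:method}, and its guarantees are stated in Section~\ref{sec:guar}. Section~\ref{sec:app} treats the applications and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Solution Method: Sketches, Refinement and Replacement}\label{sec:method}

A random vector $V$ is \emph{log-concave} if
\begin{equation}\label{BM}
\PP\big(V\in(1-h)E+hF\big)\ge\PP(V\in E)^{1-h}\,\PP(V\in F)^h
\end{equation}
for all closed sets $E,F$ and all $h\in(0,1)$. Equivalently, $V$ has a log-concave density on some affine subspace \citep{borell74}. The property is preserved by affine maps, independent products and conditioning on convex sets.

\begin{assumption}\label{as1}
The numbers $d\ge1$ and $\Lambda\ge1$ are fixed, and:
\begin{itemize}
\item[(i)] $V$ is log-concave.
\item[(ii)] $1\le b_i\le\Lambda$ for all $i$, $\E\beta\le\Lambda$ and $\E\beta^{-4}\le\Lambda$. The dependence between $\beta$ and $V$ is arbitrary.
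\item[(iii)] Independent draws of $(V,\beta)$ are available. Running time counts draws and arithmetic operations.
\end{itemize}
\end{assumption}

Call an assortment $S$ \emph{feasible} if $\sum_{i\in S}\bA_i\le\br$. The scale of the problem is
\begin{equation}\label{W}
W=\max\{\E\|V\|_S:\ S\text{ nonempty and feasible}\}.
\end{equation}
We assume that such an $S$ exists and that $W>0$, since otherwise $\OPT=0$. We use three known facts.
\begin{itemize}
\item[(F1)] If $V$ is log-concave, then $(\E\|V\|_S^4)^{1/4}\le C\,\E\|V\|_S$ \citep{borell74}.
\item[(F2)] If $G\ge0$ is log-concave and integrable on $(0,\infty)$, then $q\mapsto\Gamma(q)^{-1}\int_0^\infty t^{q-1}G(t)\,dt$ is log-concave on $(0,\infty)$ \citep{borell73}.
\item[(F3)] If $X$ is log-concave in $\bbR^n$ with identity covariance and $Z$ is Lipschitz, then $\operatorname{Var}Z(X)\le C\log(2n)\,\E|\nabla Z(X)|^2$ \citep{klartag}.
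\end{itemize}
The logarithm in (F3) has since been removed \citep[see][]{bkl}, but we do not need this.

\subsection{Converting Revenue to a Difference of Surpluses}

A small change in utilities can change a payment a lot. The customer's surplus
\[
U(S,\bx)=\max\Big\{0,\ \max_{i\in S}\,(V_i/\beta-b_ix_i)\Big\}
\]
is stable, and a small discount links the two. For $\gamma\in[0,1/2]$, put $x_i^\gamma=(1-\gamma/b_i)x_i$. Discounting preserves feasibility. The next lemma is a form of an argument attributed to Nisan \citep[see][]{chk}.

\begin{lemma}\label{lem:disc}
For every customer and every $\gamma\in(0,1/2]$,
\[
\pi(S,\bx)\le\frac{U(S,\bx^\gamma)-U(S,\bx)}{\gamma}\le\frac{\pi(S,\bx^\gamma)}{1-\gamma}.
\]
\end{lemma}

Once prices and sensitivities are rounded, the surplus depends on the assortment only through boundedly many maxima $f_S$. It therefore suffices to imitate each of them. The imitation must be accurate from both sides, because a cheap group of products that is too attractive takes sales from an expensive one.

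\subsection{Sketching the Best Utility}

The first tool is the log-concave version of the Gaussian theorems of \citet{dnos} and \citet{nad}. We prove it for completeness. The proof interpolates between the maximum and a soft maximum. It uses (F2) to bound the variance of a logarithm, as \citet{bm} do.

\begin{lemma}\label{lem:sparse}
Let $V$ be log-concave with values in $[0,1]^S$, and let $\eta\in(0,1)$. There are a nonempty $I\subseteq S$ with $|I|\le\exp(C/\eta^2)$ and numbers $c_i\in[0,2]$ such that
\[
\E\Big|f_S-\max_{i\in I}(V_i+c_i)\Big|\le\eta .
\]
\end{lemma}

For $\xi\in(0,1)$, let $s(\xi)$ be the size bound of Lemma~\ref{lem:sparse} at $\eta=\xi^3/16$, rounded up. A \emph{$\xi$-sketch} is a function $\tau=\max_{i\in I}(V_i+c_i)$ with $1\le|I|\le s(\xi)$ and $c_i\in\frac\xi2\bbZ\cap[0,8/\xi]$. We call $I$ its support. It is a sketch \emph{of} a set $P$ if $I\subseteq P$ and $\PP(|f_P-\tau|>\xi)\le\xi$. For fixed $\xi$ there are $m^{O(1)}$ sketches.

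\begin{corollary}\label{cor:sketch}
If $V$ is log-concave and $\E\|V\|_P\le1$, then $P$ has a $\xi$-sketch.
\end{corollary}

\subsection{Selecting a Few Cells of a Fine Partition}

We shall cut an unknown assortment into cells and replace cells by sets that we can compute. Each replacement has an error, and reducing that error requires more cells. The next lemma breaks this circle. At some step of any refinement process, the number of cells that must be kept is bounded in terms of the \emph{previous} partition. The pigeonhole argument is modeled on the strong regularity lemma of \citet{afks}.

\begin{lemma}\label{lem:cells}
For every $\epsilon\in(0,1)$ there are an integer $J=O(1/\epsilon)$ and a nondecreasing function $k:\mathbb N\to\mathbb N$ with the following property. Let $V$ be log-concave with values in $[0,1]^S$. Let $\cP_0,\dots,\cP_J$ be partitions of $S$, each refining the previous one. Then for some $j<J$ there is a nonempty union $S^\circ$ of at most $k(|\cP_j|)$ cells of $\cP_{j+1}$ with $\E(f_S-f_{S^\circ})\le\epsilon$.
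\end{lemma}

\subsection{Replacing a Cell}

Give each product a cost $\ba_i=(a_{i1},\dots,a_{id})\in\bbR^d_+$, and put $\ba(G)=\sum_{i\in G}\ba_i$. Call a vector $\mathbf z\in\bbR^d_+$ \emph{regular} if $\E\|V\|_G\le1$ for every nonempty $G$ with $\ba(G)\le\mathbf z$.

A replacement is a union of batches. Each batch comes near a target sketch with probability at least about $\rho$, and exceeds it with probability $O(\rho)$. We make the deviations of different batches nearly orthogonal. Then slightly more than $1/\rho$ batches reach the target for most customers. By \eqref{BM}, a substantial overshoot has probability much smaller than $\rho$, so their union rarely overshoots.

Fix an accuracy $\alpha\in(0,1/2)$. The constants $\rho,\xi,N,L$ below depend only on $\alpha$ and are chosen in Appendix~\ref{app:replace}. Draw one sample of $O(m^2)$ copies of $V$, and write $\widehat\PP$ and $\widehat\E$ for empirical probabilities and means.

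\begin{mdframed}
\textbf{Batch Procedure.} The input consists of a $\xi$-sketch $\tau$, a product $i_0$, a set $H$ of at most $2Ls(\xi)$ products, and a budget $\lambda\in\bbR_+^d$. Each $\lambda_j$ has the form $2^ea_{ij}$ for a product $i$ and an integer $0\le e\le\log_2m$.
\begin{itemize}
\item \textbf{Step 1:} Call $i$ eligible if $\widehat\PP(V_i>\tau+\alpha)\le\rho$ and $|\widehat\E[(V_i-V_{i_0})V_l]|\le1/L$ for all $l\in H$.
\item \textbf{Step 2:} Put $\omega_i=\sum_ja_{ij}/\lambda_j$, where $0/0=0$ and $a/0=\infty$ for $a>0$. Put $\chi(G)=\widehat\PP(f_G\ge\tau-\alpha)$ and $\chi(\emptyset)=0$.
\item \textbf{Step 3:} Start from $G=\emptyset$. While $\chi(G)<\rho$, add the first eligible $i$ whose gain $\chi(G\cup\{i\})-\chi(G)$ is positive and at least $\omega_i/(4d)$. Stop if there is none. Return $G$.
\end{itemize}
\end{mdframed}

Run the procedure on all possible inputs, and let $\cL_\alpha$ consist of all unions of at most $N$ outputs. This takes time $m^{O(1)}$.

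\begin{lemma}\label{lem:replace}
Let $V$ be log-concave and fix $\theta>0$. There is an integer $n(\alpha)$ such that the following holds with probability at least $1-\theta$ over the sample. Every nonempty $P$ for which $4dN\ba(P)$ is regular can be partitioned into at most $n(\alpha)$ pieces, so that each piece $P'$ has a set $G\in\cL_\alpha$ with
\[
\ba(G)\le4dN\,\ba(P)\qquad\text{and}\qquad\PP\big(f_{P'}-5\alpha\le f_G\le f_P+5\alpha\big)\ge1-5\alpha .
\]
\end{lemma}

\subsection{A Polynomial List of Assortments}

Lemma~\ref{lem:replace} multiplies costs by a large constant. Lemma~\ref{lem:cells} lets us discard almost all cells, which frees the resources to pay for this.

\begin{theorem}\label{thm:list}
Fix $d$ and $\delta\in(0,1)$. Given costs $\ba_i\in\bbR_+^d$ and draws of a log-concave $V$, one can compute in time $m^{O(1)}$ a list $\cL$ of subsets of $[m]$ that has the following property with probability at least $1-\delta$. For every nonempty $S$ with $\ba(S)$ regular, some $S'\in\cL$ satisfies
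\[
\ba(S')\le\ba(S)\qquad\text{and}\qquad\PP(|f_S-f_{S'}|>\delta)\le\delta .
\]
\end{theorem}

The algorithm for \eqref{AP} combines one such list for each price level and sensitivity level. It has a parameter $\gamma\in(0,1/2]$, and we put $\zeta=\gamma^2$.

\begin{mdframed}
\textbf{Approximation Scheme.}
\begin{itemize}
\item \textbf{Step 1 (Scale):} Compute an empirical estimate $\widehat w$ of $\max\{\E|V_i|:\{i\}\text{ feasible}\}$. Run Steps 2 and 3 for each $\widehat W=2^e\widehat w$, $0\le e\le\lceil\log_2(2m)\rceil$, with utilities and prices measured in units of $\widehat W$.
\item \textbf{Step 2 (Lists):} A \emph{label} is a pair $(p,b)$ with $p\in\zeta\bbZ\cap[0,1/\zeta]$ and $b\in\zeta^2\bbZ\cap[0,\Lambda]$. Let $K$ be the number of labels. For each label, apply Theorem~\ref{thm:list} with $\delta=(\zeta/K)^2$ to the products with $u_i\ge p$ and $b\le b_i<b+\zeta^2$, using the costs $\bA_i+p\bB_i$.
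\item \textbf{Step 3 (Candidates):} In all possible ways, pick a listed set or the empty set for each label. Offer their union $S$, and give each product the lowest price at which it was picked. If the result $(S,\bx)$ is feasible, record $(S,\bx^\gamma)$.
\item \textbf{Step 4 (Selection):} Using fresh draws, estimate the revenue of each candidate within $\zeta\widehat W$, for its own $\widehat W$. Return the candidate that maximizes the estimate minus $\zeta\widehat W$.
\end{itemize}
\end{mdframed}

\section{Performance Guarantees}\label{sec:guar}

The first guarantee covers all the constraints of \eqref{AP}. These include the cardinality constraint and the weighted price budget used by \citet{source}.

\begin{theorem}\label{thm:add}
Suppose Assumption~\ref{as1} holds, and let $\epsilon\in(0,1)$. For a suitable $\gamma=\epsilon/C$, the scheme runs in time $m^{c(\epsilon,d,\Lambda)}$ and returns a feasible solution $(\widehat S,\widehat\bx)$. With probability at least $9/10$,
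\[
R(\widehat S,\widehat\bx)\ge\OPT-\epsilon W .
\]
\end{theorem}

The optimum can be far below $W$ if prices are forced to be low or if utilities are mostly negative. The next assumption excludes both cases.

\begin{assumption}\label{as2}
Only the assortment is constrained, that is, $\bB_i=0$ and $u_i=\infty$ for all $i$. The utilities are \emph{balanced}: $\E\|V\|_S\le\Lambda\,\E(f_S)_+$ for every nonempty feasible $S$.
\end{assumption}

\begin{theorem}\label{thm:mult}
Under Assumptions~\ref{as1} and~\ref{as2}, $\OPT\ge W/C$. Hence, for every fixed $\epsilon>0$, a feasible solution with revenue at least $(1-\epsilon)\OPT$ can be found in time polynomial in $m$, with probability at least $9/10$.
\end{theorem}

The exponent $c(\epsilon,d,\Lambda)$ is the same for all log-concave laws. For fixed $d$ and $\Lambda$, our proof bounds it by a tower of exponentials whose height is polynomial in $1/\epsilon$.

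\section{Applications}\label{sec:app}

\subsection{Joint Assortment and Price Optimization under Mixed Logit}

The Gumbel density is log-concave. Hence $V_i=\kappa_i+g_i-g_0$ defines a log-concave vector whenever $\kappa$ is log-concave, and Theorem~\ref{thm:add} applies. For example, $\kappa$ may be any affine function of any number of independent normal, uniform or triangular coefficients. The factor $\beta$ may be lognormal with bounded parameters.

\begin{corollary}\label{cor:logit}
Let $\kappa$ be log-concave, and either nonnegative or centrally symmetric about a nonnegative mean. Suppose Assumption~\ref{as1}(ii)--(iii) holds. Then joint assortment and price optimization under mixed logit, with a fixed number of packing constraints on the assortment, has a randomized PTAS.
\end{corollary}

The same output is near-optimal for the sum-of-ratios program once that program has enough ratios.

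\begin{proposition}\label{prop:saa}
Consider a mixed logit model that satisfies Assumption~\ref{as1}. Form \eqref{SoR} from $T\ge c'(\epsilon,\Lambda)m^6$ fresh independent draws. With probability at least $4/5$, the solution of Theorem~\ref{thm:add} maximizes $R_T$ over the feasible set of \eqref{AP} to within $3\epsilon W$.
\end{proposition}

\subsection{Unit-Demand Pricing with Correlated Valuations}

Take $\beta=b_i=1$ and $V\ge0$. Then $\|V\|_S=(f_S)_+$, so Theorem~\ref{thm:mult} applies with $\Lambda=1$.

\begin{corollary}
Given sample access to any log-concave distribution on $\bbR^m_+$, revenue-maximizing item pricing for a unit-demand buyer has a randomized PTAS. This remains true under a fixed number of cardinality or knapsack constraints on the items offered.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{as1}, the joint problem can be solved within $\epsilon W$ in polynomial time, however many random coefficients the model has and however they are correlated. The most immediate question is whether the tower in the exponent can be replaced by a single exponential. Our proofs do not cover price floors, sensitivities that fail to factor as $\beta b_i$, or mixtures of several log-concave populations. We also do not know whether Theorem~\ref{thm:mult} has a counterpart for unbalanced utilities.

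\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2000)]{afks} Alon, N., Fischer, E., Krivelevich, M., \& Szegedy, M. (2000). Efficient testing of large graphs. \emph{Combinatorica}, 20.
\bibitem[Bizeul et al.(2026)]{bkl} Bizeul, P., Klartag, B., \& Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Bobkov and Madiman(2011)]{bm} Bobkov, S., \& Madiman, M. (2011). Concentration of the information in data with log-concave distributions. \emph{Annals of Probability}, 39.
\bibitem[Borell(1973)]{borell73} Borell, C. (1973). Complements of Lyapunov's inequality. \emph{Mathematische Annalen}, 205.
\bibitem[Borell(1974)]{borell74} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12.
\bibitem[Bowers et al.(2025)]{bowers} Bowers, R., Garbea, M., Pountourakis, E., \& Taggart, S. (2025). Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more. arXiv:2506.20030.
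\bibitem[Cai and Daskalakis(2011)]{cai} Cai, Y., \& Daskalakis, C. (2011). Extreme-value theorems for optimal multidimensional pricing. \emph{FOCS}. arXiv:1106.0519.
\bibitem[Caplin and Nalebuff(1991)]{caplin} Caplin, A., \& Nalebuff, B. (1991). Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica}, 59.
\bibitem[Chawla et al.(2007)]{chk} Chawla, S., Hartline, J., \& Kleinberg, R. (2007). Algorithmic pricing via virtual valuations. \emph{EC}.
\bibitem[Chawla et al.(2021)]{ordered} Chawla, S., Rezvan, R., Teng, Y., \& Tzamos, C. (2021). Pricing ordered items. arXiv:2106.04704.
\bibitem[De et al.(2024)]{dnos} De, A., Nadimpalli, S., O'Donnell, R., \& Servedio, R. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
\bibitem[D\'esir et al.(2022)]{desir} D\'esir, A., Goyal, V., \& Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. \emph{Operations Research}, 70.
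\bibitem[Guruswami et al.(2005)]{guru} Guruswami, V., Hartline, J., Karlin, A., Kempe, D., Kenyon, C., \& McSherry, F. (2005). On profit-maximizing envy-free pricing. \emph{SODA}.
\bibitem[Klartag(2023)]{klartag} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.
\bibitem[Nadimpalli(2026)]{nad} Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.
\bibitem[Pham et al.(2022)]{source} Pham, H. G., Duong, N. H., Mai, T., Ta, T. A., \& H\`a, M. H. (2022). Joint binary-continuous fractional programming: Solution methods and applications. arXiv:2211.02152.
\bibitem[Pham and Mai(2026)]{phammai} Pham, H. G., \& Mai, T. (2026). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.
\bibitem[Rusmevichientong et al.(2014)]{rus} Rusmevichientong, P., Shmoys, D., Tong, C., \& Topaloglu, H. (2014). Assortment optimization under the multinomial logit model with random choice parameters. \emph{Production and Operations Management}, 23.
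\bibitem[van de Geer and den Boer(2022)]{geer} van de Geer, R., \& den Boer, A. (2022). Price optimization under the finite-mixture logit model. \emph{Management Science}, 68.
\bibitem[Wang(2012)]{wang} Wang, R. (2012). Capacitated assortment and price optimization under the multinomial logit model. \emph{Operations Research Letters}, 40.
\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:disc}}
The discount raises the surplus from product $i$ by exactly $\gamma x_i$. If the customer buys $i$ at prices $\bx$, then $U$ rises by at least $\gamma x_i$, and $U$ never falls. This gives the first inequality. If she buys $i$ at prices $\bx^\gamma$, then $U$ rose by at most $\gamma x_i\le\gamma x_i^\gamma/(1-\gamma)$. If she buys nothing at $\bx^\gamma$, then $U$ did not rise. \qed

\subsection{Proof of Lemma~\ref{lem:sparse} and Corollary~\ref{cor:sketch}}
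Rescale so that $V$ lies in the cube $[0,\frac14]^S$. For a nonempty $I\subseteq S$, a vector $w\in\bbR^I$ and $p>1$, let $u_{p,w}(v)$ be the unique solution $u$ of
\begin{equation}\label{soft}
\sum_{i\in I}e^{w_i}(v_i-u)_+^p=1 .
\end{equation}
The epigraph of $u_{p,w}$ is the set where the left side is at most $1$, so $u_{p,w}$ is convex. It is nondecreasing in $v$, and adding $t$ to all coordinates adds $t$ to it. It therefore varies by at most $\frac14$ on the cube.

Put $\operatorname{err}(p,w)=\E|u_{p,w}(V)+1-f_S|$ and $z_i=v_i-u_{p,w}(v)$. If $\operatorname{err}(p,w)<\frac14$, then $\E u_{p,w}\in(-\frac54,-\frac12)$. It follows that
\begin{equation}\label{zrange}
\tfrac14<z_i<2\quad\text{on the cube, for all }i\in I .
\end{equation}
On the open region $\{\operatorname{err}<\frac14\}$, the implicit function theorem then shows that $u_{p,w}(v)$ is smooth in $(p,w,v)$ for $v$ in the cube.

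\medskip\noindent\emph{Claim.} Let $p_0,p_1\ge q>1$ and $\operatorname{err}(p_0,w_0)+4/\sqrt q<\frac14$. Then some $w_1\in\bbR^I$ satisfies $\operatorname{err}(p_1,w_1)\le\operatorname{err}(p_0,w_0)+4/\sqrt q$.

\medskip
To prove the claim, let $\E_i$ denote expectation under the law of $V$ reweighted in proportion to $z_i^p$. Since $z_i$ is concave, \eqref{BM} shows that $G(t)=\PP(z_i\ge t)$ is log-concave. Holding $z_i$ fixed, we have $\E z_i^r=r\int_0^\infty t^{r-1}G(t)\,dt$. By (F2), $r\mapsto\E z_i^r/\Gamma(r+1)$ is log-concave. Taking the second derivative of its logarithm at $r=p$ gives
\begin{equation}\label{varlog}
\E_i(\log z_i-\E_i\log z_i)^2\le(\log\Gamma)''(p+1)=\sum_{n\ge1}\frac1{(p+n)^2}\le\frac1p .
\end{equation}
Starting from $(p_0,w_0)$, move $p$ towards $p_1$ and let $w$ solve the differential equation
\[
dw_i/dp=-\E_i\log z_i .
\]
On the region $\{\operatorname{err}<\frac14\}$, the right side is smooth and at most $\log4$ in absolute value. Put $\sigma_i=e^{w_i}z_i^p$, so that $\sum_i\sigma_i=1$. Differentiating \eqref{soft} along the solution gives
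\[
\frac{du}{dp}=\frac{\sum_i\sigma_i(\log z_i-\E_i\log z_i)}{p\sum_i\sigma_i/z_i}.
\]
By \eqref{zrange} and \eqref{varlog},
\[
\E\Big|\frac{du}{dp}\Big|\le\frac2p\sum_i(\E\sigma_i)\,\E_i|\log z_i-\E_i\log z_i|\le2p^{-3/2}.
\]
The error thus grows by at most $\int_q^\infty2p^{-3/2}dp=4/\sqrt q$. The solution stays in a compact part of the region, so it reaches $p_1$. This proves the claim.

Now fix $q=(44/\eta)^2$. Then $10/\sqrt q<\frac14$, so the claim applies in both uses below.

\emph{Lowering $p$.} For $I=S$ and $w=0$, we have $\max_iz_i\in[|S|^{-1/p},1]$. Hence the error tends to $0$ as $p\to\infty$. The claim gives $w\in\bbR^S$ with $\operatorname{err}(q,w)\le5/\sqrt q$.

\emph{Sampling.} Let $u=u_{q,w}$ and $z_i=v_i-u$. By \eqref{soft} and \eqref{zrange}, $\Omega=\sum_ie^{w_i}\le4^q$. Draw $k=\lceil4q8^q\rceil$ independent indices with probabilities $e^{w_i}/\Omega$, and let $I$ be the set of indices drawn. For $i\in I$, let $e^{w'_i}$ be $\Omega/k$ times the multiplicity of $i$.

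For each $v$ in the cube, $\Phi(v)=\sum_{i\in I}e^{w_i'}z_i^q$ has mean $1$ and variance at most $8^q/k$ over the draw. By Chebyshev's inequality and averaging, we can fix a draw with $\PP(|\Phi(V)-1|>\frac12)\le1/q$.

Suppose $|\Phi(v)-1|\le\frac12$. Since $z_i<2$, increasing $u$ by $2/q$ multiplies each term of $\Phi$ by at most $(1-1/q)^q\le1/e$. Decreasing $u$ by $2/q$ multiplies each term by at least $(1+1/q)^q\ge2$. Hence $|u_{q,w'}(v)-u(v)|\le2/q$. Such a point $v$ exists and both functions vary by at most $\frac14$, so they differ by at most $1$ on the whole cube. Therefore $\operatorname{err}(q,w')\le5/\sqrt q+3/q\le6/\sqrt q$.

\emph{Raising $p$.} For any $p\ge q$, the claim gives $w''\in\bbR^I$ with $\operatorname{err}(p,w'')\le10/\sqrt q$. Put $r_i=e^{-w_i''/p}$, and let $z_i$ now refer to $(p,w'')$. By \eqref{soft}, $z_i\le r_i$ for all $i$, and $r_i\le k^{1/p}z_i$ for some $i$. Thus
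\[
0\le u_{p,w''}(v)-\max_{i\in I}(v_i-r_i)\le2(k^{1/p}-1).
\]
For large $p$, the shifts $c_i=1-r_i$ give error at most $11/\sqrt q$. In the original scale this is $\eta$, and $|I|\le k\le\exp(C/\eta^2)$.

Raising negative shifts to $0$ does not increase the error at any point, because $V_i\le f_S$. Finally, $\E(V_i+c_i-f_S)\le\eta$ gives $c_i\le2$. This proves the lemma.

For the corollary, condition on the convex event $\|V\|_P\le2/\xi$, which has probability at least $1-\xi/2$. The coordinates then lie in an interval of length $4/\xi$. The lemma with $\eta=\xi^3/16$ gives shifts in $[0,8/\xi]$ and conditional mean error at most $\xi^2/4$. The error therefore exceeds $\xi/2$ with conditional probability at most $\xi/2$. Round the shifts down to multiples of $\xi/2$. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}
Put $\gamma=\epsilon/8$, $J=\lceil1/\gamma\rceil$, $\eta=\gamma^2/3$ and $\eta_j=(J+1-j)\eta$. Then $\eta_j\le\gamma$. For $c\in\bbR_+^S$, define
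\[
E_j(c)=\sum_{Q\in\cP_j}\E\Big[\max_{i\in Q}(V_i+c_i)-f_Q\Big],\qquad\Psi(c)=\E\max_{i\in S}\big(V_i+(1+\gamma)c_i\big).
\]
Each bracket is nonnegative, and the bracket of a cell is at most the sum of the brackets of its subcells. So $E_j\le E_{j+1}$.

Call $c$ \emph{$j$-admissible} if $E_j(c)\le\eta_j$. The vector $0$ is admissible. Every admissible $c$ satisfies $c_i\le2$ and $\E f_S\le\Psi(c)\le\E f_S+3\gamma$. Let $\Psi_j$ be the maximum of $\Psi$ over the compact set of $j$-admissible vectors. Since $\Psi_0-\Psi_J\le3\gamma$, some $j<J$ has
\[
\Psi_j-\Psi_{j+1}\le3\gamma^2 .
\]
Let $c$ be a $(j+1)$-admissible vector that attains $\Psi_{j+1}$.

Split each cell of $\cP_j$ according to $\lfloor c_i/\eta\rfloor$. This gives at most $3|\cP_j|/\eta$ classes. For each class $B$, apply Lemma~\ref{lem:sparse}, rescaled, to $(V_i+c_i)_{i\in B}\in[0,3]^B$. We obtain sets $I_B\subseteq B$ and extra shifts $e_i\ge0$ such that
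\[
\Delta=\sum_B\Big|\max_{i\in B}(V_i+c_i)-\max_{i\in I_B}(V_i+c_i+e_i)\Big|\quad\text{satisfies}\quad\E\Delta\le\eta .
\]
The size of $I=\bigcup_BI_B$ is at most a nondecreasing function $k(|\cP_j|)$ determined by $\epsilon$. Put $e_i=0$ outside $I$. Then $E_j(c+e)\le E_j(c)+\E\Delta\le\eta_{j+1}+\eta=\eta_j$. Hence $\Psi(c+e)\le\Psi_j\le\Psi(c)+3\gamma^2$.

We now show that the extra shifts are small on average. For a given value of $V$, let $i_0$ maximize $V_i+(1+\gamma)c_i$, and let $B$ be its class. Let $i_1$ maximize $V_i+c_i+e_i$ over $I_B$. Then
\begin{equation}\label{ione}
V_{i_1}+c_{i_1}+e_{i_1}\ge V_{i_0}+c_{i_0}-\Delta\ge f_S-2\gamma-\Delta .
\end{equation}
Since $c_{i_1}\ge c_{i_0}-\eta$, the first inequality gives
\[
V_{i_1}+(1+\gamma)(c_{i_1}+e_{i_1})\ge V_{i_0}+(1+\gamma)c_{i_0}-\Delta-\gamma\eta+\gamma e_{i_1}.
\]
Taking expectations yields $\gamma\,\E e_{i_1}\le3\gamma^2+2\eta$, so $\E e_{i_1}\le4\gamma$. By \eqref{ione},
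\[
\E\max_{i\in I}(V_i+c_i)\ge\E f_S-7\gamma .
\]
Let $S^\circ$ be the union of the cells of $\cP_{j+1}$ that meet $I$. Since $E_{j+1}(c)\le\gamma$, we get $\E f_{S^\circ}\ge\E f_S-8\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
\emph{Parameters.} Put $h=\alpha^2/8$. Choose $\rho\le1/6$ so small that $N=\lceil4\log(1/\alpha)/\rho\rceil$ satisfies $N(6\rho)^{1+h}\le\alpha$. Put $\xi=\alpha/(2N)$ and $s=s(\xi)$, and note that $\xi\le\min\{\alpha,\rho/4\}$. The integer $L$ is chosen last, in \eqref{varZ}.

We condition on two properties of the sample.
\begin{itemize}
\item For all nonempty $G\subseteq[m]$ and all $\xi$-sketches $\tau$, the empirical probabilities of $\{f_G\ge\tau-\alpha\}$ and $\{f_G>\tau+\alpha\}$ are within $\xi$ of the true ones.
\item Whenever $\E|V_i|\le1$ and $\E|V_l|\le1$, we have $|\widehat\E V_iV_l-\E V_iV_l|\le1/L$.
\end{itemize}
The first concerns $2^mm^{O(1)}$ events and follows from Hoeffding's inequality. The second follows from (F1) and Chebyshev's inequality. With $O(m^2)$ draws, both hold with probability at least $1-\theta$. From now on the batch procedure is deterministic.

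\medskip\emph{The partition.} We split $P$ in $L$ rounds, starting from $P_1=P$ and $H_1=\emptyset$. A piece $P_t$ of round $t$ carries a set $H_t$ with $|H_t|\le2s(t-1)$ and
\[
|\widehat\E[(V_i-V_{i'})V_l]|\le1/L\qquad\text{for all }i,i'\in P_t,\ l\in H_t .
\]
Choose a sketch $\tau_t$ of $P_t$ and a product $i_0\in P_t$. Choose a permitted budget with $\ba(P_t)/2\le\lambda\le\ba(P_t)$, by repeatedly doubling the largest cost in each coordinate. Let $G_t$ be the batch returned for $(\tau_t,i_0,H_t,\lambda)$.

All products of $P_t$ are eligible, since $\widehat\PP(V_i>\tau_t+\alpha)\le2\xi\le\rho$ for them. Also $\chi(P_t)\ge1-2\xi$ and $\sum_{i\in P_t}\omega_i\le2d$. While $\chi(G)<\rho$, the gains of the products of $P_t$ sum to at least $1-2\xi-\rho\ge\frac12$, so one of them qualifies in Step 3. The procedure therefore ends with $\chi(G_t)\ge\rho$. The gains of the added products sum to at most $1$, so $\sum_{i\in G_t}\omega_i\le4d$. Before the last addition we had $\chi<\rho$, and the last product is eligible, so $\widehat\PP(f_{G_t}>\tau_t+\alpha)\le2\rho$. In summary,
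\begin{equation}\label{batch}
\ba(G_t)\le4d\,\ba(P),\qquad\PP(f_{G_t}\ge\tau_t-\alpha)\ge\rho-\xi,\qquad\PP(f_{G_t}>\tau_t+\alpha)\le3\rho .
\end{equation}
By regularity $\E\|V\|_{G_t}\le1$, so $G_t$ has a sketch $\tau'_t$. Form $H_{t+1}$ by adding the supports of $\tau_t$ and $\tau_t'$ to $H_t$. Split $P_t$ according to the values $\lfloor L\,\widehat\E V_iV_l\rfloor$ for the added products $l$. By (F1), this creates at most $(CL)^{2s}$ pieces. After $L$ rounds there are at most $n(\alpha)=\lceil CL\rceil^{2sL}$ pieces.

Fix a final piece $P'$. Let $P_1\supseteq\dots\supseteq P_L\supseteq P'$ be its ancestors, with their sketches and batches.

\medskip\emph{Reaching the target.} Put $D_t=\tau'_t-\tau_t$. Let $\varphi$ equal $0$ on $(-\infty,-3\alpha]$, equal $1$ on $[-2\alpha,\infty)$, and be linear in between. Put $Z=\frac1L\sum_t\varphi(D_t)$. By \eqref{batch}, $\E Z\ge\rho-2\xi\ge\rho/2$.

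Each linear piece of $D_t$ is a constant plus some $Y_t=V_i-V_{i'}$, where $i$ is in the support of $\tau_t'$ and $i'$ is in the support of $\tau_t$. Both products were eligible in round $t$. Hence $|\E Y_tV_l|\le4/L$ for all $l\in H_t$. For any fixed choice of one linear piece per round, it follows that
\[
|\E Y_tY_{t'}|\le8/L\quad(t'<t),\qquad\E Y_t^2\le C .
\]
The function $Z$ involves at most $2sL$ coordinates of $V$. Write them as an affine image of a log-concave vector $X$ with identity covariance and dimension at most $2sL$. (If they are constant, so is $Z$.) At almost every point, $\nabla_XZ$ is the coefficient vector of some $\frac1L\sum_t\phi_tY_t$ with $0\le\phi_t\le1/\alpha$. Its squared length is the variance of this affine function of $X$, which is at most $C/(\alpha^2L)$. By (F3),
\begin{equation}\label{varZ}
\operatorname{Var}Z\le\frac{C\log(4sL)}{\alpha^2L}\le\frac{\alpha\rho^2}{16},
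\end{equation}
where we choose $L$ large enough for the last inequality. Thus $\PP(Z<\rho/4)\le\alpha$.

When $Z\ge\rho/4$, at least a fraction $\rho/4$ of the rounds have $D_t>-3\alpha$. Then $N$ independent uniform rounds miss all of these with probability at most $e^{-N\rho/4}\le\alpha$. By averaging, there is a fixed set $\cT\subseteq[L]$ with $1\le|\cT|\le N$ and
\begin{equation}\label{lower}
\PP\Big(\max_{t\in\cT}D_t\le-3\alpha\Big)\le2\alpha .
\end{equation}
Put $G=\bigcup_{t\in\cT}G_t$. Then $G\in\cL_\alpha$ and $\ba(G)\le4dN\ba(P)$, so $\E\|V\|_G\le1$.

\medskip\emph{Avoiding overshoot.} Let $F=\{v:\|v\|_{G\cup P}\le2/\alpha\}$. Then $\PP(V\notin F)\le\alpha$. For $t\in\cT$, let $E_t$ be the part of $F$ where $f_{G_t}-\tau_t\ge3\alpha$. Moving a point of $E_t$ a fraction $h$ of the way to a point of $F$ changes each coordinate in $G\cup P$ by at most $4h/\alpha=\alpha/2$. So $f_{G_t}-\tau_t\ge2\alpha$ on $(1-h)E_t+hF$. By \eqref{BM} and \eqref{batch},
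\[
3\rho\ge\PP(V\in E_t)^{1-h}\,\PP(V\in F)^h\ge\tfrac12\PP(V\in E_t)^{1-h}.
\]
Hence $\PP(V\in E_t)\le(6\rho)^{1+h}\le\alpha/N$, and
\begin{equation}\label{upper}
\PP\Big(\max_{t\in\cT}(f_{G_t}-\tau_t)\ge3\alpha\Big)\le2\alpha .
\end{equation}

With probability at least $1-2N\xi=1-\alpha$, we have $|\tau_t-f_{P_t}|\le\alpha$ and $|\tau'_t-f_{G_t}|\le\alpha$ for all $t\in\cT$. Suppose this holds and the events in \eqref{lower} and \eqref{upper} do not occur. Since $f_{P'}\le f_{P_t}\le f_P$, we get $f_{P'}-5\alpha\le f_G\le f_P+4\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}
Put $\delta_0=\delta/3$, and take $J$ and $k(\cdot)$ from Lemma~\ref{lem:cells} with $\epsilon=\delta_0^3/2$. Starting from $n_0=1$, define for $j<J$
\[
k_j=k(n_j),\qquad\alpha_j=\frac{\delta_0}{5k_j},\qquad M_j=k_j(1+4dN_j),\qquad n_{j+1}=n_j(2M_j)^d\,n(\alpha_j),
\]
where $N_j$ is the constant $N$ for accuracy $\alpha_j$. Compute the lists $\cL_{\alpha_j}$ with $\theta=\delta/J$, and suppose that Lemma~\ref{lem:replace} holds for all of them. Let $\cL$ contain, for each $j<J$, all unions of at most $k_j$ sets that are singletons or members of $\cL_{\alpha_j}$. All these constants depend only on $\delta$ and $d$, so the running time is $m^{O(1)}$.

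Fix $S$ with $\ba(S)$ regular. We construct partitions $\cP_j$ of $S$ with $|\cP_j|\le n_j$, starting from $\cP_0=\{S\}$.

Given $\cP_j$, do the following for each of the $d$ cost coordinates. Sort $S$ by nonincreasing cost. Call the first $M_j$ products \emph{heavy} and put each in its own class. Classify the others by their position modulo $M_j$. Now take the common refinement of $\cP_j$ and these $d$ classifications. Each of its cells is either a heavy singleton or \emph{light}, meaning that it has no heavy product.

For every light cell $P$ and every $F\subseteq S$ with $|F|\le k_j$, we claim that
\begin{equation}\label{light}
4dN_jk_j\,\ba(P)=(M_j-k_j)\,\ba(P)\le\ba(S\setminus F).
\end{equation}
Indeed, fix a coordinate. Each product of $P$ costs no more than any of its $M_j$ immediate predecessors, and at least $M_j-k_j$ of them lie outside $F$. These blocks of predecessors are disjoint for different products of $P$. Summing gives \eqref{light}.

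In particular, $4dN_j\ba(P)$ is regular. Partition each light cell by Lemma~\ref{lem:replace} with accuracy $\alpha_j$. This defines $\cP_{j+1}$.

The convex event $\|V\|_S\le1/\delta_0$ has probability at least $1-\delta_0$. Apply Lemma~\ref{lem:cells} to the conditional law of $((\delta_0V_i+1)/2)_{i\in S}$. We obtain $j<J$ and a union $S^\circ$ of at most $k_j$ cells of $\cP_{j+1}$ such that the conditional mean of $f_S-f_{S^\circ}\ge0$ is at most $\delta_0^2$. Hence
\[
\PP(f_S-f_{S^\circ}>\delta_0)\le2\delta_0 .
\]
Let $F$ be the union of those cells of $S^\circ$ that are heavy singletons at this step. Replace every other cell of $S^\circ$ by its set $G$ from Lemma~\ref{lem:replace}. Let $S'$ be the union of $F$ and these sets. Then $S'\in\cL$, and \eqref{light} gives $\ba(S')\le\ba(F)+\ba(S\setminus F)=\ba(S)$.

With probability at least $1-5k_j\alpha_j=1-\delta_0$, we have $f_{S^\circ}-\delta_0\le f_{S'}\le f_S+\delta_0$. Therefore $\PP(|f_S-f_{S'}|>2\delta_0)\le3\delta_0$. \qed

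\subsection{Proof of Theorem~\ref{thm:add}}
Let $w$ be the quantity estimated in Step 1, so that $w\le W\le mw$. By (F1) and Chebyshev's inequality, $O(m)$ draws give $\widehat w\in[w/2,2w]$ with probability at least $0.99$. Some trial then has $W\le\widehat W\le2W$. We work in this trial, with $\widehat W=1$. All its lists satisfy Theorem~\ref{thm:list} with probability at least $1-K\delta\ge15/16$.

For a feasible assortment $S$, put $Y_S=\|V\|_S/\beta$. By (F1) and the Cauchy--Schwarz inequality, $\E Y_S^2\le C$. Payments are at most $Y_S$, so $\OPT\le C$.

\emph{Rounding.} Take any feasible $(S^*,\bx^*)$ with $S^*\neq\emptyset$, and any $q>0$. Remove the products priced above $q$, and round the other prices down to multiples of $\zeta$. Call the result $(\bar S,\bar\bx)$. It is feasible. For $\sigma\in\{0,\gamma\}$, a removed product has $(b_i-\sigma)x^*_i\ge q/2$. Since $(y-q/2)_+\le y^2/(2q)$,
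\begin{equation}\label{round}
|U(S^*,(\bx^*)^\sigma)-U(\bar S,\bar\bx^\sigma)|\le\Lambda\zeta+Y_{S^*}^2/(2q).
\end{equation}
Take $q=1/\zeta$. The right side then has mean at most $C\zeta$.

\emph{Replacement.} Split $\bar S$ into sets $\bar S_\ell$ by label $\ell=(p_\ell,b_\ell)$. Any set that costs no more than $\bar S_\ell$ under this label is a feasible assortment, so the cost of $\bar S_\ell$ is regular. Replace each nonempty $\bar S_\ell$ by the set $S_\ell$ from Theorem~\ref{thm:list}, and let $(S,\bx)$ be the solution that Step 3 builds from these sets. It respects the ceilings and uses no more of any resource than $(\bar S,\bar\bx)$, so it is feasible. For each label in use,
\[
\E\big[|f_{S_\ell}-f_{\bar S_\ell}|/\beta\big]\le\delta\,\E\beta^{-1}+\sqrt\delta\,\big(\E(Y_{S_\ell}+Y_{\bar S_\ell})^2\big)^{1/2}\le C\zeta/K .
\]
A product picked at several prices gives its highest surplus at the lowest of them. Hence $U(S,\bx^\sigma)$ is within $\zeta$ of
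\[
\max\Big\{0,\ \max_\ell\big(f_{S_\ell}/\beta-(b_\ell-\sigma)p_\ell\big)\Big\},
\]
and the analogous statement holds for $(\bar S,\bar\bx)$. Together with \eqref{round}, this gives
\[
\E|U(S,\bx^\sigma)-U(S^*,(\bx^*)^\sigma)|\le C\zeta\qquad(\sigma=0,\gamma).
\]
Applying Lemma~\ref{lem:disc} to both solutions,
\[
R(S,\bx^\gamma)\ge(1-\gamma)\big(R(S^*,\bx^*)-C\zeta/\gamma\big)\ge R(S^*,\bx^*)-C\gamma .
\]
Since $(S^*,\bx^*)$ was arbitrary, some candidate of this trial earns at least $\OPT-C\gamma$.

\emph{Selection.} There are $m^{O(1)}$ candidates over all trials. The payments of each lie in $[0,\widehat W/\zeta]$ for its own $\widehat W$. By Hoeffding's inequality, $O(\log m)$ draws give all the accuracies required in Step 4 with probability at least $0.99$. Every score is then a lower bound on the true revenue. In the trial considered above, scores fall short by at most $2\zeta$. So the output earns at least $\OPT-C\gamma W$ in the original units. The total failure probability is below $1/10$. \qed

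\subsection{Proof of Theorem~\ref{thm:mult}}
Let $S$ attain $W$. Then $\E(f_S)_+\ge W/\Lambda$, and $\E(f_S)_+^2\le CW^2$ by (F1). The Paley--Zygmund inequality gives $\PP(f_S\ge W/(2\Lambda))\ge c_1$ for some $c_1=c_1(\Lambda)>0$. Markov's inequality gives $\PP(\beta>2\Lambda/c_1)\le c_1/2$.

Offer $S$ at the prices $x_i=p/b_i$, where $p=c_1W/(8\Lambda^2)$. With probability at least $c_1/2$, we have $\beta p\le W/(4\Lambda)<f_S$. The customer then pays at least $p/\Lambda$. Thus $\OPT\ge W/C$. Apply Theorem~\ref{thm:add} with accuracy $\epsilon/C$. \qed

\subsection{Proof of Corollary~\ref{cor:logit}}
We verify the balance condition with constant $6$. In the symmetric case, $-\kappa\le2\E\kappa-\kappa$, and the right side has the law of $\kappa$. So in both cases $\E\|\kappa\|_S\le2\,\E\max_{i\in S}(\kappa_i)_+$. Jensen's inequality, conditionally on $\kappa$ and then conditionally on the Gumbel variables, gives
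\[
\E(f_S)_+\ge\E\max_{i\in S}(\kappa_i)_+,\qquad\E(f_S)_+\ge\E\max_{i\in S}(g_i-g_0)_+=\log(1+|S|).
\]
Each $g_i-g_0$ is standard logistic, so $\E e^{|g_i-g_0|/2}\le2\,\Gamma(\frac12)\Gamma(\frac32)\le4$. Hence
\[
\E\max_{i\in S}|g_i-g_0|\le2\log(4|S|)\le4\log(1+|S|).
\]
Adding the two bounds yields $\E\|V\|_S\le6\,\E(f_S)_+$. Apply Theorem~\ref{thm:mult} with $\max\{\Lambda,6\}$ in place of $\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:saa}}
Normalize $W=1$, and take $\gamma$ small and $\zeta=\gamma^2$. Each ratio in \eqref{SoR} is the conditional mean payment given $(\kappa_t,\beta_t)$. Let $Y=\sum_i|V_i|/\beta$, summed over the products that are feasible alone. Then $\E Y^2\le Cm^2$.

By Lemma~\ref{lem:disc} and \eqref{round} with $q=m^2/\zeta$, every feasible solution satisfies
\[
\pi(S^*,\bx^*)\le\frac{\pi(\bar S,\bar\bx^\gamma)}{1-\gamma}+\gamma\,(2\Lambda+Y^2/m^2).
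\]
Take conditional means and average over the $T$ draws. The last term does not depend on the solution. By Markov's inequality, its average is at most $C\gamma$ with probability at least $0.99$.

There are at most $(m^2/\zeta^2+2)^m$ rounded solutions, and their payments lie in $[0,m^2/\zeta]$. By Hoeffding's inequality, for $T\ge c'm^6$ all of them satisfy $R_T(\bar S,\bar\bx^\gamma)\le\OPT+\zeta$ with probability at least $0.99$. Hence $\sup R_T\le\OPT+C\gamma\le\OPT+\epsilon$.

The output of the scheme is independent of the $T$ draws, and its payment has second moment at most $C$. Chebyshev's inequality gives $R_T(\widehat S,\widehat\bx)\ge R(\widehat S,\widehat\bx)-\epsilon$ with probability at least $0.99$. Combining these bounds with Theorem~\ref{thm:add} proves the proposition. \qed

\end{document}
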